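# Minimax Regret for Heavy-Tailed Gaussian Process Bandits with Finitely Many Noise Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds for Gaussian process bandits with a finite $(1+\epsilon)$-th noise moment are stated for i.i.d. noise, while the accompanying lower bounds use a continuum of query-dependent noise laws. We study the range between these two models. The noise follows one of $m$ unknown laws, assigned to the points of $[0,1]^d$ by an arbitrary unknown rule. For the squared-exponential (SE) kernel and every $m\ge2$, we prove that the minimax cumulative regret is
$$\widetilde\Theta\big(\min\{m^{4/3}T^{2/3},\,T^{\frac1{1+\epsilon}}\}\big),$$
compared with $\widetilde\Theta(\sqrt T)$ for $m=1$. Thus two laws produce the full heavy-tailed rate when $\epsilon\ge1/2$, and polynomially many are necessary when $\epsilon<1/2$. The minimax simple regret is $\widetilde\Theta(\min\{m^2T^{-1/2},T^{-\frac{\epsilon}{1+\epsilon}}\})$. We also obtain matching bounds for the linear kernel and for a range of Matérn kernels. The lower bounds use two sets of $m$ offsets to imitate $m^2$ reward levels. The upper bounds rest on a multiscale entropy test that measures a slope to accuracy $\alpha$ with $\widetilde{\mathcal O}(m^4/\alpha^2)$ queries, without learning the laws or their assignment.

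## 1 Introduction

In a Gaussian process (GP) bandit, a learner maximizes an unknown function in a reproducing kernel Hilbert space (RKHS) through noisy evaluations (Srinivas et al., 2010). For the SE kernel, the regret over $T$ rounds is $\widetilde\Theta(\sqrt T)$ under Gaussian noise. It rises to $\widetilde\Theta(T^{1/(1+\epsilon)})$ when only a $(1+\epsilon)$-th moment is bounded (Chowdhury & Gopalan, 2019). Anonymous (2026) recently sharpened both the upper and the lower bound.

The two bounds of that paper concern different noise models. Its Assumption 3 makes the noise i.i.d. and independent of the query. Its lower bound, Theorem 8, uses a three-point channel in which the law of $y-f(x)$ changes whenever $f(x)$ does. The first model has one noise law and the second has infinitely many. The difference matters. With one law, a robust location estimate has the same bias everywhere, and a common bias does not move the maximizer.

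Between the two lies noise with a limited number of regimes, as when a configuration selects one of several execution paths. On a finite set of unrelated arms, the usual lower bound needs only two laws, because only one arm has to be disguised. On a connected domain, a bias with finitely many values must imitate a continuous function. This leads to our question:

*How many distinct noise laws does it take for heavy tails to be costly?*

**Table 1.** Minimax rates on $[0,1]^d$ up to logarithmic factors. The last column assumes $\epsilon<1$. The Matérn lower bound holds for all $\nu$ and $d$. Its upper bound requires $1<\nu<2$ and $d\ge\nu(\nu+2)/(\nu-1)$.

| Problem | One law | $m\ge2$ laws (this work) | Laws needed for the heavy-tailed rate |
|---|---|---|---|
| SE, cumulative | $\sqrt T$ | $\min\{m^{4/3}T^{2/3},T^{\frac1{1+\epsilon}}\}$ | $\max\{2,T^{\frac{1-2\epsilon}{4(1+\epsilon)}}\}$ |
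| SE, simple | $T^{-1/2}$ | $\min\{m^2T^{-1/2},T^{-\frac\epsilon{1+\epsilon}}\}$ | $T^{\frac{1-\epsilon}{4(1+\epsilon)}}$ |
| Linear, cumulative | $\sqrt T$ | $\min\{m^2\sqrt T,T^{\frac1{1+\epsilon}}\}$ | $T^{\frac{1-\epsilon}{4(1+\epsilon)}}$ |
| Matérn, cumulative | $T^{\frac{\nu+d}{2\nu+d}}$ | $\min\{m^{\frac{4\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},T^{\frac{\nu+d\epsilon}{\nu(1+\epsilon)+d\epsilon}}\}$ | $T^{\frac{\nu(1-\epsilon)}{4(\nu(1+\epsilon)+d\epsilon)}}$ |

Table 1 gives the answer. The contributions are the following.

- **Upper bounds (Theorem 6).** For the SE kernel, fixed $m$ and $\epsilon<1/2$, we reduce the regret exponent from $1/(1+\epsilon)$ to $2/3$. The laws need not be symmetric or separated, and their regions may be arbitrary Borel sets.
- **Lower bounds (Theorem 7).** We match the dependence on both $m$ and $T$. The only earlier lower bounds we know of that apply with finitely many laws are the Gaussian ones.
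- **A slope estimator (Proposition 5).** It separates a smooth function from an arbitrary $m$-valued offset, at a cost proportional to $m^4$.

## 2 Related Work

Bubeck et al. (2013) developed robust estimators for heavy-tailed bandits. Later work treats Lipschitz rewards (Lu et al., 2019), linear rewards (Tajdini et al., 2025), and kernels (Chowdhury & Gopalan, 2019; Anonymous, 2026). Chowdhury and Gopalan also pair an i.i.d. formulation with a query-dependent lower bound. Zhong et al. (2021) obtain $\widetilde{\mathcal O}(\sqrt T)$ linear-bandit regret under symmetric noise by using medians. The case $m=1$ is close to their observation, and we include it only for reference. Gaussian-noise lower bounds are given by Scarlett et al. (2017), Cai & Scarlett (2021), Iwazaki (2026), and Ma & Scarlett (2026).

A robust location estimate turns our model into a misspecified bandit. General guarantees for that problem pay $T$ times the size of the misspecification (Bogunovic & Krause, 2021). We use its number of values instead. The closest statistical model is the step-and-smooth decomposition of Vinas & Amini (2023). They recover labels and levels on a given design when the levels are separated. We assume no separation, and our hard instances have nearly equal levels.

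Several ingredients come from elsewhere. Summing conditional entropies of a projection over dyadic scales is the local entropy averages method of Hochman & Shmerkin (2012). Testing distributions from conditional samples is due to Canonne et al. (2015) and Chakraborty et al. (2016). The exponent $2/3$ for problems whose informative actions are costly is familiar from partial monitoring (Bartók et al., 2014). Our SE lower bound follows Anonymous (2026) in using a Gaussian times a polynomial of degree about $\log T/\log\log T$.

## 3 Problem Formulation

Let $\mathcal X=[0,1]^d$. At round $t$, a possibly randomized learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$. Write $\Gamma(x)=\max f-f(x)$. The cumulative regret is $R_T=\sum_{t\le T}\Gamma(x_t)$. The simple regret of a final recommendation $\hat x$ is $r_T=\Gamma(\hat x)$.

**Kernel model.** The function $f$ lies in the RKHS ball $\mathcal H(B)$ of radius $B$. The kernel is the SE kernel $\exp(-\|x-x'\|^2/2\ell^2)$, the linear kernel $\langle x,x'\rangle/d$, or the normalized Matérn kernel of smoothness $\nu$. In each case $|f|\le B$.

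**Assumption 1 ($m$ noise laws).** *Let $\epsilon\in(0,1]$ and $v>0$. There are mean-zero laws $Q_1,\dots,Q_m$ with $\int|z|^{1+\epsilon}Q_j(dz)\le v$ and a Borel map $\sigma:\mathcal X\to\{1,\dots,m\}$, all fixed in advance. Given the past and $x_t$, the noise $\eta_t$ has law $Q_{\sigma(x_t)}$.*

The learner knows the kernel and $m,T,B,v,\epsilon$. It knows neither $\sigma$ nor the laws. Let $R_T^\star(m)$ and $r_T^\star(m)$ be the minimax values of $\mathbb E R_T$ and $\mathbb E r_T$.

Constants $C,c$ may depend on $d,B,v,\epsilon$ and the kernel, but never on $m$ or $T$. A tilde hides such constants and powers of $\log T$. The horizon is assumed to exceed a constant. By rescaling the rewards, we assume $B+v^{1/(1+\epsilon)}\le1/4$.

## 4 Algorithm

The algorithm has three layers. The first replaces the noise by an $m$-valued offset. The second decides between two candidate slopes despite that offset. The third estimates slopes by a tournament. Throughout this section, $m\le T$.

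### 4.1 Readings

We use the phase of the empirical characteristic function, a classical tool (Feuerverger & Mureika, 1977). Define $g(x)=\operatorname{Arg}\mathbb E[e^{\mathrm iy}\mid x]$. A *reading* at $x$ with precision $\rho\in(0,1]$ is the argument of the average of $e^{\mathrm iy}$ over $\lceil C\rho^{-2}\log T\rceil$ queries at $x$. We call $\rho^{-2}$ its *cost*.

**Lemma 2 (Readings).** *We have $|g|\le1$ and $g=f+b$, where $b$ is Borel and takes at most $m$ values. A reading is within $\rho$ of $g(x)$ with probability at least $1-T^{-2}$.*

In the analysis, we replace any inaccurate reading by $g(x)$. This changes the first $T$ rounds with probability at most $1/T$, so all readings are treated as accurate from now on.

To *compare* $g(x)$ with a threshold $w\in[-1,1]$, take readings with $\rho=1,\frac12,\frac14,\dots$ until one differs from $w$ by more than $\rho$. The resulting sign is correct. The last precision is at least $|g(x)-w|/4$, so
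$$\sqrt{\text{cost of the comparison}}\le \frac5{|g(x)-w|}.\tag{1}$$
Thresholds outside $[-1,1]$ need no queries.

### 4.2 The entropy duel

Fix a segment $x(s)$, $s\in[0,1]$, and a known smooth function $p$. Put $\varphi(s)=(f-p)(x(s))$. For candidate slopes $\theta_0<\theta_1$, let $\lambda=\theta_1-\theta_0$ and define
$$U_a(s)=\frac{(g-p)(x(s))-\theta_as}{\lambda}\quad(a=0,1),\qquad\text{so that}\qquad U_0(s)-U_1(s)=s.\tag{2}$$
If $\theta_a$ is the exact slope, then $U_a$ takes at most $m$ values. By (2), the two residuals cannot both look $m$-valued at a resolution much finer than $m^{-2}$. The duel detects this one binary digit at a time.

Set $J=\lceil2\log_2m\rceil+8$ and $\kappa=1/(40J)$. For a shift $\xi\in[0,1]$, define the cell and the next digits
$$Z_j(s)=\big(\lfloor2^j(U_a(s)+\xi)\rfloor\big)_{a=0,1},\qquad D_{a,j}(s)=\lfloor2^{j+1}(U_a(s)+\xi)\rfloor\bmod2.$$
With $\xi$ fixed, $s$ uniform, and entropy in bits, let
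$$S_a=\sum_{j=0}^{J-1}H(D_{a,j}\mid Z_j).$$
Call $\theta_a$ *accurate* if $\sup_s|\varphi'(s)-\theta_a|\le\kappa\lambda$.

**Lemma 3 (Entropy separation).** *If $\theta_a$ is accurate and $\xi$ is uniform, then $S_{1-a}\ge S_a+2$ with probability at least $9/10$.*

For fixed $s$, the cell $Z_j(s)$ is a step function of the number $g(x(s))$. Its break points are known:
$$\mathcal B_j(s)=\{p(x(s))+\theta_as+\lambda(2^{-j}i-\xi):\ i\in\mathbb Z,\ a\in\{0,1\}\}.$$
We compute $Z_j(s)$ by comparing with every break point in $[-1,1]$. To test whether $Z_j(s)=\zeta$, we compare only with the two endpoints of the interval corresponding to $\zeta$. If that interval is empty, we reject without a query.

**Algorithm 1 (Entropy duel).** Let $N=(60J)^4$, $K=JN^22^J/\min\{\lambda,1\}$ and $M=C_1K\log K$, where $C_1$ is a large absolute constant.

1. Draw $\xi$ uniformly from $[0,1]$.
2. For each $j=0,\dots,J-1$, repeat the following $N$ times.
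   - (a) Draw $s$ uniformly and compute $\zeta=Z_j(s)$.
   - (b) Propose uniform points until $N$ of them satisfy $Z_j=\zeta$.
   - (c) Compute $Z_{j+1}$ at these $N$ points. Record the empirical entropies of $D_{0,j}$ and $D_{1,j}$.
3. Average the records at each level and sum over levels to obtain $\widehat S_0,\widehat S_1$. The candidate with the smaller value wins.

If the total cost is about to exceed $M^2$, abort and declare $\theta_0$ the winner.

**Lemma 4 (Duel guarantee).** *Algorithm 1 costs at most $M^2$. An accurate candidate wins with probability at least $3/4$.*

### 4.3 Slope estimation

**Algorithm 2 (Slope tournament).** The inputs are a tolerance $\alpha$ and a bound $A$ on $|\varphi'|$. Start with center $\bar\theta=0$ and the least $\beta=2^i\alpha\ge A$ with integer $i\ge0$.

1. Place $\mathcal O(1/\kappa)$ candidates in $[\bar\theta-4\beta,\bar\theta+4\beta]$, including the endpoints, with spacing at most $\kappa\beta/2$.
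2. Decide each pair at distance at least $\beta$ by the majority of $\lceil C\log T\rceil$ duels.
3. Let $\bar\theta$ be an undefeated candidate, if there is one. If $\beta=\alpha$, return $\bar\theta$. Otherwise halve $\beta$ and repeat.

**Proposition 5 (Slope estimation).** *Let $A\le C$ and $T^{-C}\le\alpha\le1$. Suppose that $\max\varphi'-\min\varphi'\le\kappa\alpha/2$. Algorithm 2 makes $\widetilde{\mathcal O}(m^4\alpha^{-2})$ queries, all on the segment. Its output satisfies $\sup_s|\bar\theta-\varphi'(s)|\le2\alpha$, except with probability $T^{-C'}$ for any prescribed constant $C'$.*

The slope only has to be constant up to a logarithmic fraction of the target accuracy. This tolerance lets us apply the estimator to curved functions with no further power of $m$.

## 5 Theoretical Results

Define
$$\Psi_{\rm SE}=\min\{m^{4/3}T^{2/3},T^{\frac1{1+\epsilon}}\},\qquad \Psi_{\rm lin}=\min\{m^2\sqrt T,T^{\frac1{1+\epsilon}}\},$$
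$$\Psi_\nu=\min\Big\{m^{\frac{4\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},\ T^{\frac{\nu+d\epsilon}{\nu(1+\epsilon)+d\epsilon}}\Big\}.$$

### 5.1 Regret upper bounds

**Theorem 6.** *Under Assumption 1, the following hold for all $m\ge1$.*

1. ***SE kernel.*** *$R_T^\star(m)=\widetilde{\mathcal O}(\Psi_{\rm SE})$ and $r_T^\star(m)=\widetilde{\mathcal O}(\Psi_{\rm lin}/T)$. Moreover, $R_T^\star(1)=\widetilde{\mathcal O}(\sqrt T)$.*
2. ***Linear kernel.*** *$R_T^\star(m)=\widetilde{\mathcal O}(\Psi_{\rm lin})$.*
3. ***Matérn kernel.*** *If $1<\nu<2$ and $d\ge\nu(\nu+2)/(\nu-1)$, then $R_T^\star(m)=\widetilde{\mathcal O}(\Psi_\nu)$.*

Appendix A contains the proof. For the SE kernel it gives more: $\widetilde{\mathcal O}(m^4\Delta^{-2})$ queries recover $f$ uniformly within $\Delta$, up to an additive constant.

### 5.2 Kernel-specific lower bounds

**Theorem 7.** *Under Assumption 1, the following hold.*

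1. ***SE kernel.*** *For $m\ge2$, $R_T^\star(m)=\widetilde\Omega(\Psi_{\rm SE})$ and $r_T^\star(m)=\Omega(\Psi_{\rm lin}/T)$.*
2. ***Linear kernel.*** *For $m\ge2$, $R_T^\star(m)=\Omega(\Psi_{\rm lin})$.*
3. ***Matérn kernel.*** *For all $m\ge1$, $\nu>0$ and $d\ge1$, $R_T^\star(m)=\Omega(\Psi_\nu)$.*

Appendix B contains the proof.

**SE and linear kernels.** For simple regret and for linear rewards, $m$ laws act like Gaussian noise of standard deviation $m^2$, until the heavy-tailed rate takes over. SE cumulative regret is larger because $f$ can have two separated peaks with different noise laws. To compare them, the learner must either wait for rare observations at the peaks or follow $f$ through the valley between them. The first route gives $T^{1/(1+\epsilon)}$ and the second gives $m^{4/3}T^{2/3}$. For fixed $m$, they cross at $\epsilon=1/2$.

**Matérn kernel.** The matched range includes $\nu=3/2$ with $d\ge11$. There the lower-bound exponent of Chowdhury & Gopalan (2019) and Anonymous (2026) requires polynomially many laws for every $\epsilon<1$.

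Some restriction on $(\nu,d)$ is necessary in Theorem 6. A Matérn ball contains a small SE ball, so the SE lower bound also applies to it. For fixed $m\ge2$, that bound exceeds $\Psi_\nu$ when $d<\nu$ and $\epsilon\le1/2$.

## 6 Conclusion

The cost of heavy tails in GP bandits depends on how many noise laws are present. We determined this dependence up to logarithms for the SE and linear kernels, and for Matérn kernels in the range of Theorem 6. The other Matérn cases remain open. Our algorithms need an upper bound on $m$ and carry large logarithmic factors, so they are not intended for practical use.

## A Proof of the Upper Bounds

Sections A.1–A.3 establish the slope estimator. Sections A.4–A.6 prove Theorem 6.

### A.1 Readings

*Proof of Lemma 2.* Let $\chi_j=\int e^{\mathrm iz}Q_j(dz)$. Then $|\chi_j-1|\le\int|z|\,Q_j(dz)\le1/4$. Hence $|\chi_j|\ge3/4$ and $|\operatorname{Arg}\chi_j|\le\arcsin(1/4)$. Since $\mathbb E[e^{\mathrm iy}\mid x]=e^{\mathrm if(x)}\chi_{\sigma(x)}$ and $|f|\le1/4$, the first claim holds with $b(x)=\operatorname{Arg}\chi_{\sigma(x)}$.

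Apply Hoeffding's inequality to the real and imaginary parts. With probability at least $1-T^{-2}$, the empirical average is within $\rho/4$ of its mean. Its argument then errs by at most $\arcsin(\rho/3)\le\rho$. ∎

### A.2 Entropy separation

*Proof of Lemma 3.* **Proof outline.** Together, the two residuals reveal about $J$ bits of $s$. The accurate residual reveals little beyond the offset, which has at most $\log_2m$ bits.

Write $b$ for the random variable $b(x(s))$. On each level set of $b$, the residual $U_a$ is $\kappa$-Lipschitz in $s$. By (2), two points with the same $Z_j$ are at distance at most $2^{1-j}$.

**Total entropy.** The variable $Z_{j+1}$ carries the same information as $(Z_j,D_{0,j},D_{1,j})$. Each value of $Z_J$ has probability at most $2^{1-J}$. Subadditivity and the chain rule give
$$S_0+S_1\ge H(Z_J)-H(Z_0)\ge J-1-H(Z_0).\tag{3}$$
Given $b$, the two residuals lie in intervals of lengths $\kappa$ and $1+\kappa$. So $Z_0$ takes at most six values given $b$, and
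$$H(Z_0)=I(Z_0;b)+H(Z_0\mid b)\le H(b)-H(b\mid Z_0)+3.\tag{4}$$

**The accurate residual.** Let $E=\sum_{j<J}H(D_{a,j}\mid Z_j,b)$. Then
$$S_a=E+\sum_{j<J}I(D_{a,j};b\mid Z_j)\le E+\sum_{j<J}I(Z_{j+1};b\mid Z_j)\le E+H(b\mid Z_0).\tag{5}$$
On a level set of $(Z_j,b)$, the residual $U_a$ varies by at most $2\kappa2^{-j}$. Suppose $D_{a,j}$ is not constant on that set. Then, at every point of the set, $U_a+\xi$ is within $2\kappa2^{-j}$ of an odd multiple of $2^{-j-1}$.

Since a digit has at most one bit of entropy, $H(D_{a,j}\mid Z_j,b)$ is at most the measure of the points $s$ with this last property. Each fixed $s$ has the property with probability $4\kappa$ over $\xi$. Thus $\mathbb E_\xi E\le4\kappa J=1/10$, and $E\le1$ with probability at least $9/10$.

**Combining the bounds.** On this event, (3)–(5) yield
$$S_{1-a}-S_a=(S_0+S_1)-2S_a\ge J-4-H(b)-H(b\mid Z_0)-2E\ge J-6-2\log_2m\ge2.\qquad∎$$

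### A.3 The duel and the tournament

*Proof of Lemma 4.* **Proof outline.** We analyze the procedure with exact comparisons and no budget. We then show that it rarely exceeds the budget by summing square roots of costs.

**Accuracy.** Given $\xi$ and $\zeta$, the accepted points are independent draws from the conditional law of $s$ given $Z_j=\zeta$. The binary entropy function satisfies
$$|H_2(z)-H_2(z')|\le H_2(|z-z'|)\le2|z-z'|^{1/2}.$$
Each recorded entropy therefore has expected error at most $2N^{-1/4}$. Averaging over $N$ random cells adds at most $N^{-1/2}$. Hence
$$\mathbb E\big[|\widehat S_0-S_0|+|\widehat S_1-S_1|\big]\le6JN^{-1/4}=1/10.$$
The total error is at most $1$ with probability at least $9/10$.

**Cost.** Give a comparison with $w\in[-1,1]$ the *weight* $\min\{5/|g(x(s))-w|,M\}$. If the total weight is less than $M$, then no weight was truncated, and (1) shows that the total cost is less than $M^2$.

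Let $W(s)$ be the sum of the weights of all points of $\mathcal B_J(s)\cap[-1,1]$. The set $\mathcal B_J(s)$ contains $\mathcal B_j(s)$ for $j\le J$. It is the union of two progressions, each with spacing $\lambda2^{-J}$ and a uniformly distributed offset. Therefore
$$\mathbb E_\xi W(s)\le\frac{2^{J+1}}\lambda\int_{-2}^2\min\{5/|z|,M\}\,dz\le\frac{20\cdot2^J}\lambda(1+\log M).\tag{6}$$

Fix $\xi$ and one repetition at level $j$. Each point used in (a) or (c) is marginally uniform. These steps have expected weight at most $(N+1)\int_0^1W$.

For step (b), let $W_\zeta(s)$ be the weight of testing $Z_j(s)=\zeta$. Each break point bounds two nonempty intervals, so $\sum_\zeta W_\zeta(s)\le2W(s)$. A cell of probability $P_\zeta>0$ is chosen with probability $P_\zeta$, and it needs $N/P_\zeta$ proposals on average. By Wald's identity, step (b) has expected weight
$$\sum_{\zeta:P_\zeta>0} P_\zeta\cdot\frac N{P_\zeta}\int_0^1W_\zeta(s)\,ds\le2N\int_0^1W(s)\,ds.$$

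There are $JN$ repetitions. By (6), the expected total weight is at most $80K(1+\log M)$. This is at most $M/20$ when $C_1$ is large, so the abort probability is at most $1/20$.

Together with Lemma 3, an accurate candidate loses with probability at most $1/10+1/10+1/20=1/4$. ∎

*Proof of Proposition 5.* Suppose that $|\bar\theta-\varphi'(0)|\le4\beta$ at the start of a stage, as holds initially. The candidate $\theta^*$ nearest to $\varphi'(0)$ satisfies $\sup|\varphi'-\theta^*|\le\kappa\beta$. It is therefore accurate in each of its duels.

By Lemma 4 and Hoeffding's inequality, $\theta^*$ wins all its majorities, except with probability $T^{-C'-1}$. Then an undefeated candidate exists, and every undefeated candidate is within $\beta$ of $\theta^*$. The new center is within $2\beta$ of $\varphi'$ everywhere, which continues the induction.

There are $\mathcal O(\log T)$ stages and polylogarithmically many duels. Each duel has $\lambda\ge\alpha$ and $2^J=\mathcal O(m^2)$, so it costs $\widetilde{\mathcal O}(m^4\alpha^{-2})$. ∎

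The algorithms below call Proposition 5 polynomially many times. We choose $C'$ so that all calls succeed with probability at least $1-1/T$, and we work on that event. When proving the first term of any $\Psi$, we assume $m^4\le T$, since otherwise that term is at least $T$.

### A.4 SE kernel: the term depending on $m$

**Proof outline.** A function in an SE ball with a small gradient also has a small Hessian. Slope estimates on a polylogarithmic grid can therefore halve the error in the gradient.

Write $\|\nabla F\|_\infty$ and $\|\nabla^2F\|_\infty$ for the largest absolute first and second partial derivatives on $\mathcal X$.

**A Markov inequality.** Let $F\in\mathcal H(2B)$. Differentiating the reproducing identity gives
$$|\partial^\gamma F|\le2B\,\ell^{-|\gamma|}\prod_j\sqrt{(2\gamma_j-1)!!}\le C^{|\gamma|+1}\sqrt{|\gamma|!}.\tag{7}$$
Thus $F$ and each $\partial_jF$ are within $C2^{-n}$ of their degree-$n$ Taylor polynomials in $C^1(\mathcal X)$.

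Suppose that $\|\nabla F\|_\infty\le\Lambda$ with $\Lambda\ge T^{-2}$. Choose $n=\mathcal O(\log T)$ with $C2^{-n}\le\Lambda$. The Taylor polynomial of $\partial_jF$ is then bounded by $2\Lambda$. Markov's polynomial inequality on axis-parallel lines bounds its partial derivatives by $4n^2\Lambda$. Hence
$$\|\nabla^2F\|_\infty\le L\Lambda,\qquad L=C\log^2T.\tag{8}$$

**One halving step.** Start with $p=0$ and a constant $\Lambda\ge\|\nabla f\|_\infty$. Suppose that $p\in\mathcal H(B)$ and $\|\nabla(f-p)\|_\infty\le\Lambda$. Take the grid of mesh $h=1/\lceil32dL/\kappa\rceil$. On each grid edge, run Algorithm 2 with $\alpha=h\Lambda/16$.

By (8), the slope $\varphi'$ varies by at most $h^2L\Lambda\le\kappa\alpha/2$ on the edge. So we learn the corresponding partial derivative of $f$ at the start of the edge, within $2\alpha/h=\Lambda/8$.

Choose $p^+\in\mathcal H(B)$ that fits all these estimates within $\Lambda/8$ and satisfies $\|\nabla(p^+-p)\|_\infty\le\Lambda$. Such a function exists because $f$ qualifies. For $F=f-p^+$ we have $\|\nabla F\|_\infty\le2\Lambda$, so (8) gives $\|\nabla^2F\|_\infty\le2L\Lambda$. For each direction, every point of $\mathcal X$ is within $\ell_1$-distance $dh$ of the start of an edge in that direction. Therefore
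$$\|\nabla F\|_\infty\le\Lambda/4+2L\Lambda dh\le\Lambda/2.$$
The step uses $\widetilde{\mathcal O}(m^4\Lambda^{-2})$ queries, since $1/h$ is polylogarithmic.

**Regret.** For $\Delta\in[1/T,1]$, iterate until $d\Lambda\le\Delta$. After $\widetilde{\mathcal O}(m^4\Delta^{-2})$ queries, $\max(f-p)-\min(f-p)\le\Delta$. A maximizer of $p$ is then $\Delta$-optimal.

Spending the whole budget this way gives simple regret $\widetilde{\mathcal O}(m^2/\sqrt T)$. Taking $\Delta=(m^4/T)^{1/3}$ and then committing gives cumulative regret
$$\widetilde{\mathcal O}(m^4\Delta^{-2})+T\Delta=\widetilde{\mathcal O}(m^{4/3}T^{2/3}).\qquad∎$$

### A.5 Linear kernel and the remaining SE bounds

**Linear kernel, first term.** Write $f(x)=\langle\theta,x\rangle$. Initially all coordinates are undecided. In phase $i=1,2,\dots$, estimate each undecided $\theta_j$ within $2^{-i}$. To do so, run Algorithm 2 with $p=0$ on a unit segment in direction $j$, with the decided coordinates held at their chosen values. If the estimate exceeds $2^{-i}$ in absolute value, its sign is correct, and we fix $x_j\in\{0,1\}$ accordingly.

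Coordinates still undecided after phase $i$ satisfy $|\theta_j|\le2^{1-i}$. Phase $i$ thus makes $\widetilde{\mathcal O}(m^44^i)$ queries of regret $\mathcal O(2^{-i})$ each. Stop when $2^i\asymp\sqrt T/m^2$ and commit to any point that respects the decided coordinates. The regret is $\widetilde{\mathcal O}(m^2\sqrt T)$.

**Pointwise estimation.** The following standard argument covers the other bounds in parts 1 and 2. Suppose that, for some constant $b_0$, the value $f(x)+b_0$ can be estimated at any $x$ within $\rho$ using $\widetilde{\mathcal O}(\rho^{-q})$ queries, with polynomially small failure probability. There are two cases.

- If $m=1$, Lemma 2 gives this with $q=2$.
- For any $m$, the median of means gives it with $b_0=0$ and $q=1+1/\epsilon$. Its error from $n$ samples is $\mathcal O((\log(1/\delta)/n)^{\epsilon/(1+\epsilon)})$ with probability $1-\delta$ (Bubeck et al., 2013, Lemma 2).

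By (7), or trivially in the linear case, $f+b_0$ is within $T^{-2}$ of a polynomial space $V$ of polylogarithmic dimension $n$. Run phased elimination on the grid of mesh $1/T$.

In phase $i$, restrict $V$ to the active set and choose interpolation nodes that maximize the absolute interpolation determinant. These nodes form a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, their Lagrange functions are bounded by one on the active set. Estimate each node within $2^{-i}/(2n)$. The interpolant then errs by at most $2^{-i-1}+(n+1)T^{-2}\le2^{-i}$. Discard the points more than $2^{1-i}$ below its maximum.

The best grid point survives, and all survivors have gap $\mathcal O(2^{-i})$. Phase $i$ has regret $\widetilde{\mathcal O}(2^{i(q-1)})$. Committing when $2^i\asymp T^{1/q}$ gives regret $\widetilde{\mathcal O}(T^{1-1/q})$. Recommending a uniformly random past query gives simple regret $\widetilde{\mathcal O}(T^{-1/q})$. This completes parts 1 and 2 of Theorem 6. ∎

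### A.6 Matérn kernel

**Proof outline.** We eliminate points of nested grids. Active points are compared by integrating slopes along a tree, and the condition on $d$ makes the shortest edges dominate the regret.

**Smoothness.** The Matérn RKHS is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. For $1<\nu<2$, Sobolev embedding shows that $\nabla f$ is bounded and $(\nu-1)$-Hölder. Let $\mathcal G_i=2^{-i}\mathbb Z^d\cap\mathcal X$, and let $x_i^\star\in\mathcal G_i$ be nearest to a fixed maximizer $x^\star$. Rounding preserves the boundary coordinates of $x^\star$, and the partial derivatives in the other coordinates vanish at $x^\star$. Hence $\Gamma(x_i^\star)\le C_22^{-i\nu}$.

A second difference and $\Gamma\ge0$ also give
$$\Gamma(z+w)\le2\Gamma(z)+C\|w\|^\nu\quad\text{whenever }z\pm w\in\mathcal X.\tag{9}$$

**Elimination.** Start with $\mathcal A_0=\mathcal G_0$. In phase $i$, estimate $f(z)-f(0)$ within $2^{-i\nu}$ for all $z\in\mathcal A_i$. Keep the points whose estimates are within $(C_2+2)2^{-i\nu}$ of the best. Let $\mathcal A_{i+1}$ consist of the points of $\mathcal G_{i+1}$ within $\ell_\infty$-distance $2^{-i}$ of a survivor. By induction, $x_i^\star$ survives phase $i$, and every survivor has gap $\mathcal O(2^{-i\nu})$.

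**Estimating differences.** For $z\in\mathcal A_i$, let $z_j$ be $z$ rounded down to $\mathcal G_j$, and let $z_{-1}=0$. The level-$j$ edge $[z_{j-1},z_j]$ is determined by $z_j$ and has length at most $\sqrt d\,2^{-j}$. In phase $i$, process each distinct edge once. Cut it into $n$ equal pieces and run Algorithm 2 on each piece, with $p=0$ and
$$n=\Big\lceil\big(C(i+1)2^{(i-j)\nu}/\kappa\big)^{\frac1{\nu-1}}\Big\rceil,\qquad\alpha=\frac{2^{-i\nu}}{2n(i+1)}.$$
On a piece, $\varphi'$ varies by $\mathcal O((2^{-j}/n)^\nu)$, which is at most $\kappa\alpha/2$. The sum of the $n$ outputs estimates the increment of $f$ along the edge within $2^{-i\nu}/(i+1)$. Summing over the $i+1$ edges gives the required accuracy. One level-$j$ edge uses
$$\widetilde{\mathcal O}\big(m^42^{2i\nu}2^{3(i-j)\nu/(\nu-1)}\big)\quad\text{queries}.\tag{10}$$

**Gaps along the edges.** We claim that in every phase
$$\sum_{\text{level-}j\text{ edges}}\ \max_{\text{edge}}\Gamma=\mathcal O(2^{j(d-\nu)}).\tag{11}$$
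This is trivial for $i=0$. Otherwise, each edge lies within $C2^{-j}$ of a survivor of phase $i-1$, whose gap is $\mathcal O(2^{-j\nu})$.

If that survivor is farther than $C2^{-j}$ from the boundary, (9) bounds the gap on the edge by $\mathcal O(2^{-j\nu})$. There are $\mathcal O(2^{jd})$ such edges. The remaining edges number $\mathcal O(2^{j(d-1)})$, and Lipschitz continuity bounds their gaps by $\mathcal O(2^{-j})$. Since $\nu<2$, (11) follows.

**Regret.** The condition on $d$ says that $3\nu/(\nu-1)\le d-\nu$. By (10) and (11), phase $i$ has regret $\widetilde{\mathcal O}(m^42^{i(d+\nu)})$. Committing to a survivor after phase $i$ adds $\mathcal O(T2^{-i\nu})$. Choosing $2^i\asymp(T/m^4)^{1/(2\nu+d)}$ gives the first term of $\Psi_\nu$.

For the second term, run the same elimination but estimate each active $f(z)$ directly by the median of means. This takes $\widetilde{\mathcal O}(2^{i\nu(1+1/\epsilon)})$ queries per point. By (11) with $j=i$, phase $i$ has regret $\widetilde{\mathcal O}(2^{i(d+\nu/\epsilon)})$. Commit when $2^i\asymp T^{\epsilon/(\nu(1+\epsilon)+d\epsilon)}$. ∎

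## B Proof of the Lower Bounds

We first build noise laws with hidden offsets. We then combine them with two reward functions for the SE and linear kernels, and with a family of bumps for the Matérn kernel.

### B.1 Hidden offsets and digits

As in Bubeck et al. (2013), a rare large value can conceal a shift of the mean. Define $\tau$ by $2(2\tau)^{1+\epsilon}=v$. For $\pi\in(0,1/2]$ and $|a|\le\tau\pi^{\epsilon/(1+\epsilon)}$, let
$$Q^a=(1-\pi)\,\mathcal N(a,\tau^2)+\pi\,\delta_{-(1-\pi)a/\pi}.\tag{12}$$
This law has mean zero. Its $(1+\epsilon)$-th absolute moment is at most $(2\tau)^{1+\epsilon}+\pi^{-\epsilon}|a|^{1+\epsilon}\le v$.

Any Borel offset function $a(x)$ in this range with at most $m$ values therefore satisfies Assumption 1. Its *Gaussian version* is the bandit whose observations have law $\mathcal N(f(x)+a(x),\tau^2)$.

**Lemma 8 (Two digits).** *Let $u:\mathcal X\to[0,1]$ be Borel and let $m\ge2$. There are Borel functions $u_0,u_1:\mathcal X\to[0,1]$, each with at most $m$ values, such that*
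$$|u-u_0-u_1|\le\min\{u,\,1-u,\,m^{-2}\}.$$

*Proof.* Round $(m^2-1)u$ to a nearest integer, and write that integer as $K_0+mK_1$ with digits in $\{0,\dots,m-1\}$. Set $u_0=K_0/(m^2-1)$ and $u_1=mK_1/(m^2-1)$. The error is at most $1/(2(m^2-1))\le m^{-2}$. It is also at most $u$ and $1-u$, because $0$ and $1$ are possible values of $u_0+u_1$. ∎

### B.2 SE and linear kernels

*Proof of Theorem 7, parts 1 and 2.* **Proof outline.** One instance uses the coarse digit as its offset and the other uses the fine digit. For SE cumulative regret, we also make the remaining discrepancy vanish to high order at both peaks.

**Two instances.** Let $f_0\le0$ and $0\le u\le1$. Suppose that $u$ attains both $0$ and $1$ at zeros of $f_0$. Set $\pi=1/(2T)$, take $\Delta\le cT^{-\epsilon/(1+\epsilon)}$ with $c$ small, and define
$$f_\pm=f_0\pm\Delta u,\qquad a_+=-2\Delta u_1,\qquad a_-=2\Delta u_0.$$
Both offsets are admissible in (12). The gaps satisfy
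$$\Gamma_+\ge\Delta(1-u)-f_0,\qquad\Gamma_-\ge\Delta u-f_0.$$
In particular, $\Gamma_++\Gamma_-\ge\Delta$ and $\Gamma_+\ge-f_0$.

Each transcript law dominates that of its Gaussian version multiplied by $(1-\pi)^T\ge1/2$. Regret is nonnegative, so it suffices to prove the bounds for the Gaussian versions $\mathbb P_\pm$. The chain rule and Lemma 8 give
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{2\Delta^2}{\tau^2}\,\mathbb E_+\sum_{t\le T}\min\{u(x_t),1-u(x_t),m^{-2}\}^2.\tag{13}$$
If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Integrating $\Gamma_++\Gamma_-\ge\Delta$ against the common part of the two laws then gives
$$\mathbb E_+R_T+\mathbb E_-R_T\ge\Delta T/2,\qquad\mathbb E_+r_T+\mathbb E_-r_T\ge\Delta/2.\tag{14}$$

**Linear regret and SE simple regret.** Take $f_0=0$. Let $u=x_1$ for the linear kernel and $u=(1-x_1)e^{-\|x\|^2/2\ell^2}$ for the SE kernel. Choose
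$$\Delta=c\min\{m^2T^{-1/2},T^{-\epsilon/(1+\epsilon)}\}.$$
For small $c$, both functions lie in $\mathcal H(B)$ and (13) is at most $1/2$. Both claims follow from (14).

**Two SE peaks.** Let $\mu(x)=\|x\|^2/2\ell^2$, let $\mathbf e_1$ be the first unit vector, and put $\varrho(x)=\min\{\|x\|,\|x-\mathbf e_1\|\}$. We use the SE feature expansion (Steinwart et al., 2006). For a polynomial $F=\sum_\gamma F_\gamma x^\gamma$, it gives
$$\|e^{-\mu}F\|_{\mathcal H}^2\le\sum_\gamma\gamma!\,\ell^{2|\gamma|}F_\gamma^2.\tag{15}$$
Take $f_0=-c_1e^{-\mu}\|x\|^2\|x-\mathbf e_1\|^2$, with $c_1>0$ chosen so that $\|f_0\|_{\mathcal H}\le B/2$. One of the two distances is at least $1/2$, so $\varrho^2\le-Cf_0$.

For $n=\lfloor c_2\log T/\log\log T\rfloor$, define
$$u(x)=\Pr\{\mathrm{Poisson}(\mu(x))<n\}\cdot\Pr\{\mathrm{Binomial}(2n-1,x_1)<n\}.$$
Then $u(0)=1$ and $u(\mathbf e_1)=0$. Elementary tail bounds give $1-u\le\mu^n+(4x_1)^n$ and $u\le(4(1-x_1))^n$. Hence
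$$\min\{u,1-u\}\le(C\varrho)^n.\tag{16}$$

The function $u$ is $e^{-\mu}$ times a polynomial of degree at most $4n$ whose absolute coefficients sum to at most $C9^n$. By (15), $\|u\|_{\mathcal H}\le(Cn)^{2n}$, which is at most $T^{\epsilon/(1+\epsilon)}$ for small $c_2$. Thus $f_\pm\in\mathcal H(B)$.

**Information costs regret.** A minimum is at most any weighted geometric mean. So (16) gives
$$\min\{u,1-u,m^{-2}\}^2\le C\varrho^2m^{-4+4/n}\le Cm^{-4+4/n}\,\Gamma_+.$$
By (13), $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\Delta^2m^{-4+4/n}\,\mathbb E_+R_T$. Choose
$$\Delta=c\min\big\{(m^{4-4/n}/T)^{1/3},\,T^{-\epsilon/(1+\epsilon)}\big\}.$$
Either $\mathbb E_+R_T\ge\Delta T$, or the divergence is at most $Cc^3\le1/2$ and (14) applies. In both cases,
$$R_T^\star(m)\ge c\min\big\{m^{\frac43(1-\frac1n)}T^{2/3},\,T^{\frac1{1+\epsilon}}\big\}.$$
If $m\le T$, then $m^{4/(3n)}\le(\log T)^C$. If $m>T$, the second term is the minimum. This proves the SE cumulative bound. ∎

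### B.3 Matérn kernel

*Proof of Theorem 7, part 3.* **Proof outline.** The null instance uses the coarse digit in every cell. Each alternative raises one cell and switches to the fine digit there. Some cell receives too few queries to reveal the change.

**Construction.** We use the standard bumps of Cai & Scarlett (2021); see also Anonymous (2026, Lemma 19). For small $\Delta$, the cube splits into $I\asymp\Delta^{-d/\nu}$ cells. Cell $i$ supports a function $\psi_i$ with values in $[0,1]$, maximum $1$, and $\|\Delta\psi_i\|_{\mathcal H}\le B$.

Let $u=\sum_i\psi_i$. For $m\ge4$, apply Lemma 8 with $\lfloor m/2\rfloor$ in place of $m$. For $m\le3$, take $u_0=u_1=0$. In both cases $|u-u_0-u_1|\le9m^{-2}$. Set
$$\Delta=c\min\Big\{(m^4/T)^{\frac\nu{2\nu+d}},\,T^{-\frac{\nu\epsilon}{\nu(1+\epsilon)+d\epsilon}}\Big\},\qquad n=\frac{4T}I,\qquad\pi=\frac1{16n}.$$
For large $T$ we have $I\ge8$ and $n\ge1$. Since $n\le CT\Delta^{d/\nu}$, a small $c$ ensures that
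$$\Delta\le\tau\pi^{\epsilon/(1+\epsilon)},\qquad \frac{n(9\Delta m^{-2})^2}{2\tau^2}\le\frac1{32}.\tag{17}$$

The null instance has $f=0$ and offset $\Delta u_1$. Alternative $i$ has $f=\Delta\psi_i$, with offset $-\Delta u_0$ in cell $i$ and $\Delta u_1$ elsewhere. Each instance uses at most $m$ laws of the form (12).

**Change of measure.** Let $N_i$ count the queries in cell $i$. Under the null, some cell has $\mathbb EN_i\le T/I$, and then $\Pr(N_i\le n)\ge3/4$. This event is determined by the transcript stopped just before query number $\lfloor n\rfloor+1$ in that cell is answered.

The null and alternative $i$ agree outside the cell. Replacing the observations inside it by their Gaussian versions changes each stopped law by at most $n\pi=1/16$ in total variation. The two Gaussian means differ by $\Delta|u-u_0-u_1|\le9\Delta m^{-2}$. By (17) and Pinsker's inequality, the two modified laws are within $1/8$ of each other.

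Hence $\Pr(N_i\le n)\ge1/2$ under alternative $i$. There, every query outside the cell has regret $\Delta$, so
$$\mathbb ER_T\ge\tfrac12\Delta(T-n)\ge\tfrac14\Delta T=\Omega(\Psi_\nu).\qquad∎$$
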